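\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Dbar}{\bar D}
\newcommand{\BTV}{B_{\mathrm{TV}}}
\newcommand{\BKL}{B_{\mathrm{KL}}}
\newcommand{\Nup}{N^{\uparrow}}
\newcommand{\Ndn}{N^{\downarrow}}

\title{Optimal Trust Region Bounds for\\ Long-Horizon LLM Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
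\maketitle

\begin{abstract}
Reinforcement learning for Large Language Models replaces the expected reward by a
token-level surrogate, and an update is certified when its surrogate gain exceeds the
approximation error. The Unified Bound of Li et al.\ controls this error through the
length $T$, the largest token-level TV and KL divergences $\epsilon$ and $\delta$, and
several sequence-level divergences. We determine how large the error can be. Under TV
constraints we find the worst case \emph{exactly}, at every horizon; given only
$\epsilon$, it is $T\epsilon(1-(1-\epsilon)^{T-1})$. Under KL constraints we prove the
bound $V(T\delta+3\sqrt{2T\delta})$, where $V$ is the sequence-level TV. This saves a
factor of order $\sqrt T$ over the earlier $O(VT\sqrt\delta)$ when $T\delta\le1$. The
resulting unified bound is always at most half the earlier one. It is \emph{minimax
optimal} up to an absolute constant for every combination of five scalar divergence
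budgets, and the constant tends to one in the long-horizon limit. Finally, we transfer
these bounds to sequence masking, with no assumption on rejected responses.
\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL) for Large Language Models (LLMs), the policy being trained
is rarely the one that produced the data. Rollouts are reused, workers lag behind the
learner, and inference engines disagree numerically with training code. Exact importance
weighting would multiply thousands of token ratios, so practical methods add them
instead. Trust region theory \citep{kakade,schulman,achiam} measures the cost of this
substitution, but its classical estimates are quadratic in the response length $T$.

\citet{li} reduced this dependence. Their Unified Bound is the minimum of six estimates,
among them an $O(T^{3/2})$ Pinsker-Marginal bound, an $O(T)$ Mixed bound and a
position-weighted Adaptive bound. They use it to justify Trust Region Masking (TRM), which
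discards responses containing a high-divergence token. \citet{qi} give a bound linear in
the expected cumulative token TV. \citet{mao} treat position-dependent TV thresholds and
prefix budgets, and \citet{hu} motivate a sequence-level gate by a bound quadratic in the
summed token TV maxima.

These arguments take absolute values position by position, which discards cancellation
between positions. We know of no matching lower bounds for them. The nearest exact result
we know is the tight simulation lemma of \citet{lobel}, which concerns the difference of
two values and not the remainder after a first-order approximation. We ask for the
smallest bound that the measured divergences permit.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{The optimal unified bound (Section~\ref{sec:theory}).} We solve the
TV-constrained problem exactly, including per-position constraints
(Theorem~\ref{thm:tv}), and improve the Mixed bound by a factor of order $\sqrt T$
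(Theorem~\ref{thm:kl}). Matching constructions then determine the worst-case error under
joint KL and TV budgets (Theorem~\ref{thm:main}).
\item \textbf{Masking without a global precondition (Section~\ref{sec:mask}).} The same
bounds govern the masked surrogate, even if the trust region is violated on rejected
responses (Theorem~\ref{thm:mask}).
\end{enumerate}

\section{Background and Problem Setup}

\subsection{Generation and the Surrogate Objective}

We use the setting of \citet{li}, writing $\mu=\pi_{\mathrm{roll}}$ for the rollout policy
and $\pi=\pi_\theta$ for the training policy. A random prompt $x$ is followed by tokens
$y_1,\dots,y_T$ from a finite vocabulary, with $y_t$ drawn in the context
$c_t=(x,y_{<t})$. The reward $R(x,y)$ lies in $[0,1]$, and $J(\pi)$ is its mean under
$\pi$. As importance weighting requires, $\pi(\cdot|c)\ll\mu(\cdot|c)$ at every context.
All expectations are over the prompt and a response from $\mu$. Put
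\[
\rho_t=\frac{\pi(y_t|c_t)}{\mu(y_t|c_t)},\qquad Z_t=\prod_{s\le t}\rho_s,\qquad Z_0=1 .
\]
Then $Z_t$ is a martingale for $\mathcal F_t=\sigma(x,y_{\le t})$. The surrogate and its
error are
\[
L(\pi)=\E\Big[R\sum_{t=1}^T(\rho_t-1)\Big],\qquad \Err=J(\pi)-J(\mu)-L(\pi).
\]

\subsection{Divergence Measures}

\begin{definition}[Token level]
With $a_+=\max(a,0)$, the TV and KL divergences at $c_t$ are
\[
\tv_t=\E[(\rho_t-1)_+\mid c_t]=\E[(1-\rho_t)_+\mid c_t],\qquad
\kl_t=\E[-\log\rho_t\mid c_t].
\]
We write $\epsilon\le1$ and $\delta\le\infty$ for upper bounds on them over all contexts.
\end{definition}

\begin{definition}[Sequence level]
Let $\Dbar_t=\E\,\tv_t$, $D=\sum_t\Dbar_t$ and $K=\sum_t\E\,\kl_t$. The prefix TV and its
increments are
\[
V_t=\E(Z_t-1)_+=\E(1-Z_t)_+,\qquad \Delta_t=V_t-V_{t-1},\qquad V=V_T .
\]
\end{definition}

Thus $K$ and $V$ are the sequence-level KL and TV divergences, averaged over prompts.
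Pinsker's inequality gives $\tv_t\le\sqrt{\kl_t/2}$ and $V\le\sqrt{K/2}$. With $\epsilon$
and $\delta$ equal to the maxima, the Unified Bound \citep[Theorem~3.8]{li} is
\begin{equation}\label{eq:old}
|\Err|\le B^*=\min\Big\{4T\epsilon V,\ 4\sum_{t=1}^T\Dbar_tw_t\Big\},\qquad
w_t=\min\Big\{1,(T-t)\epsilon,\sqrt{\tfrac{(T-t)\delta}{2}}\Big\}.
\end{equation}
These are its Mixed and Adaptive terms. Each of its other four terms is at least as large
as one of them.

\section{Theoretical Analysis}\label{sec:theory}

We treat TV constraints first, then KL constraints, and then both together. The proofs are
in Appendices~\ref{app:lemmas}--\ref{app:main}.

\subsection{Error Decomposition and Building Blocks}

The reward can be eliminated at no cost. Define the remainder process
\begin{equation}\label{eq:N}
N_t=Z_t-1-\sum_{s\le t}(\rho_s-1)=\sum_{s\le t}(Z_{s-1}-1)(\rho_s-1).
\end{equation}

\begin{lemma}[Worst-Case Reward]\label{lem:reward}
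$\Err=\E[RN_T]$, and $\max_R\Err=-\min_R\Err=\E(N_T)_+$.
\end{lemma}

\begin{lemma}[Prefix Increments]\label{lem:inc}
$0\le\Delta_t\le\E[\min(Z_{t-1},1)\,\tv_t]$. In particular $V\le D\le T\epsilon$.
\end{lemma}

\begin{lemma}[Elementary Bounds]\label{lem:elem}
Let $f(z)=z-1-\log z\ge0$. Whenever $Z_t>0$,
\begin{equation}\label{eq:log}
N_t=f(Z_t)-\sum_{s\le t}f(\rho_s).
\end{equation}
Moreover, $\E(N_T)_+\le\min\{K,\ 2\sum_t\Dbar_tw_t\}$.
\end{lemma}

We claim no novelty for Lemma~\ref{lem:elem}. Its first bound rests on the logarithmic
minorization used in policy search by \citet{dayan} and \citet{leroux}. Its second is the
Adaptive argument of \citet{li}, applied to a centered reward.

\subsection{The Exact TV Bound}

Fix budgets $\epsilon_t\in[0,1]$, $d_t\ge0$ and $v\ge0$, and consider the policy pairs with
\begin{equation}\label{eq:budgets}
\tv_t\le\epsilon_t\ \text{ at every context},\qquad \Dbar_t\le d_t,\qquad V\le v .
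\end{equation}
This covers every TV statistic in \eqref{eq:old}. Let $Q_t=\prod_{s>t}(1-\epsilon_s)$. For
$u\in\mathbb R^T$ with partial sums $U_t=\sum_{s\le t}u_s$, define
\begin{align*}
\Psi(u)&=\sum_{t=1}^T\Big[u_t(1-Q_t)+\min\{\epsilon_tU_{t-1},\ d_t-u_t\}\Big],\\
\mathcal U&=\big\{u:\ 0\le u_t\le\min\{d_t,\ \epsilon_t(1-U_{t-1})\}\text{ for all }t,
\ \ U_T\le v\big\}.
\end{align*}

\begin{theorem}[Exact TV Bound]\label{thm:tv}
Every pair satisfying \eqref{eq:budgets} has $\Delta=(\Delta_t)_t\in\mathcal U$ and
$|\Err|\le\Psi(\Delta)$. If all budgets are positive, the supremum over these pairs and
all rewards is
\[
\sup|\Err|=\max_{u\in\mathcal U}\Psi(u).
\]
It is approached with one prompt, three tokens, binary rewards and policies of full support.
\end{theorem}

The maximization is a linear program. Without the budgets $d_t$ it has a closed form.

\begin{corollary}[Closed Forms]\label{cor:tv}
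Given only positive budgets $\epsilon_t$ and $v$,
\begin{equation}\label{eq:closed-v}
\sup|\Err|=\sum_{t=1}^T\epsilon_t(1+Q_t)\min\Big\{v,\ 1-\prod_{s<t}(1-\epsilon_s)\Big\}.
\end{equation}
Given only the $\epsilon_t$,
\begin{equation}\label{eq:closed}
\sup|\Err|=\sum_{t=1}^T\epsilon_t\Big(1-\prod_{s\ne t}(1-\epsilon_s)\Big),
\end{equation}
which is $T\epsilon(1-(1-\epsilon)^{T-1})$ for a uniform threshold.
\end{corollary}

For a given pair, let $\BTV$ be $\Psi(\Delta)$ with $\epsilon_t=\epsilon$ and
$d_t=\Dbar_t$. Taking either entry of the minimum in $\Psi$ gives
\begin{equation}\label{eq:tv-simple}
\BTV\le\min\big\{D,\ V\,(T\epsilon+\min(1,T\epsilon))\big\}.
\end{equation}
For comparison, after centering the reward the linear bound of \citet{qi} is $2D$. The
remaining-horizon bound of \citet{mao} becomes $2\sum_t\Dbar_t\sum_{s>t}\epsilon_s$, which
is at least $\Psi(\Delta)$ because $\Delta_t\le\Dbar_t$ and
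$1-Q_t\le\sum_{s>t}\epsilon_s$.

\begin{remark}[Order of the thresholds]
Formula \eqref{eq:closed} is symmetric in $\epsilon_1,\dots,\epsilon_T$. When thresholds
are the only constraint, placing the strict ones early therefore does not change the
worst-case error. Position matters only in combination with further budgets.
\end{remark}

\subsection{The Square-Root Mixed Bound}

The extremal policies in Theorem~\ref{thm:tv} have unbounded KL. A KL budget forces
cancellation in \eqref{eq:N}, which the next result captures. Let
$\omega(b)=b+3\sqrt{2b}$.

\begin{theorem}[Square-Root Mixed Bound]\label{thm:kl}
Let $\infty>b_0\ge b_1\ge\dots\ge b_T=0$ be constants such that $\sum_{s>t}\kl_s\le b_t$
almost surely for each $t$. Then
\[
|\Err|\le\sum_{t=1}^T\Delta_t\,\omega(b_{t-1})\le V\omega(b_0).
\]
In particular, for finite $\delta$,
\begin{equation}\label{eq:kl}
|\Err|\le\BKL:=\sum_{t=1}^T\Delta_t\,\omega\big((T-t+1)\delta\big)
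\le V\big(T\delta+3\sqrt{2T\delta}\big).
\end{equation}
\end{theorem}

We set $\BKL=\infty$ if $\delta=\infty$. The theorem gains over \eqref{eq:old} in three
respects.
\begin{enumerate}
\item \textbf{Horizon.} Given $\delta$ and $V$, the Mixed term is $2VT\sqrt{2\delta}$. For
$T\delta\le1$, \eqref{eq:kl} is smaller by a factor of order $\sqrt T$.
\item \textbf{Weights.} The Adaptive weights $\Dbar_t$ can sum to $T\epsilon$. The
increments $\Delta_t\le\Dbar_t$ sum to $V\le1$.
\item \textbf{Hypothesis.} The bound $V\omega(b)$ needs only $\sum_t\kl_t\le b$ along each
response, as one sees by taking $b_t=b$ for $t<T$.
\end{enumerate}
No estimate that is linear in an averaged token divergence can reproduce it.

\begin{proposition}[Separation]\label{prop:sep}
There are policy pairs, indexed by even $T\to\infty$, with $\BKL=O(T^{-3/4})$, for which
$B^*$, $K$ and $D$ are all $\Omega(T^{-1/2})$. The expected sum of token-level
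$\psi$-divergences is also $\Omega(T^{-1/2})$, for any fixed strictly convex $\psi$ with
$\psi(1)=0$.
\end{proposition}

\subsection{The Optimal Unified Bound}

For $\epsilon,v\in(0,1]$ and $\delta,k,d\in(0,\infty)$, let $W$ be the supremum of $|\Err|$
over all prompt distributions, vocabularies, rewards and policy pairs of horizon $T$ with
\[
\tv_t\le\epsilon,\quad\kl_t\le\delta\ \text{ at every context},\qquad
K\le k,\quad V\le v,\quad D\le d .
\]
Thus $W$ is the best possible bound in terms of these budgets. A budget is dropped by
making it large. Put
\[
m=\min\big\{T\epsilon,\ T\delta+\sqrt{T\delta}\big\},\qquad
\Phi=\min\big\{k,\ d,\ mv,\ md,\ m^2\big\}.
\]

\begin{theorem}[Optimal Unified Bound]\label{thm:main}
Every policy pair satisfies
\begin{equation}\label{eq:main}
\boxed{\,|\Err|\le B^\sharp:=\min\Big\{\BTV,\ \BKL,\ K,\ 2\sum_t\Dbar_tw_t\Big\}
\le\tfrac12B^*,\,}
\end{equation}
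so $L(\pi)>B^\sharp$ implies $J(\pi)>J(\mu)$. For all $T\ge2$ and all budgets:
\begin{enumerate}
\item \textbf{Optimality in every regime.} Pairs within the budgets have
$B^\sharp\le3\sqrt2\,\Phi$, and
\[
\Phi/70\le W\le3\sqrt2\,\Phi .
\]
\item \textbf{Sharp long-horizon constant.} If $\zeta=\min(\epsilon,\delta)$ satisfies
$T\zeta\ge1$, then
\[
1-\zeta-\frac1{T\zeta}\ \le\ \frac{W}{\min\{k,\ d,\ T\zeta v\}}\ \le\
1+3\sqrt{\frac2{T\zeta}} .
\]
The upper estimate also holds with $B^\sharp$ in place of $W$. Both sides tend to $1$ as
$\zeta\to0$ and $T\zeta\to\infty$.
\end{enumerate}
\end{theorem}

The factor $\frac12$ in \eqref{eq:main} is available by centering alone. The substance of
the theorem is that the new terms reach the minimax order. Table~\ref{tab} evaluates the
bounds on the example of \citet{li}.

\begin{table}[t]
\centering
\caption{Error bounds, rounded, at $T=4096$, $\epsilon=5\times10^{-3}$, $\delta=10^{-4}$,
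$K=0.01$, $V=0.05$. Each row uses only the quantities in its first column.}\label{tab}
\smallskip
\begin{tabular}{lrrl}
\toprule
\textbf{Known} & \textbf{Li et al.} & \textbf{This paper} & \textbf{Obtained from}\\
\midrule
$\epsilon$ & $79.9$ & $20.48$ & \eqref{eq:closed}, exact worst case\\
$\epsilon,V$ & $4.1$ & $1.07$ & \eqref{eq:closed-v}, exact worst case\\
$\delta$ & $35.0$ & $0.41$ & Lemma~\ref{lem:elem} and $K\le T\delta$\\
$\delta,V$ & $5.8$ & $0.16$ & \eqref{eq:kl}\\
$\epsilon,\delta,K,V$ & $4.1$ & $0.01$ & Lemma~\ref{lem:elem}\\
\bottomrule
\end{tabular}
\end{table}

\section{Trust Region Masking Without a Global Precondition}\label{sec:mask}

\subsection{The Masked Surrogate and the Stopped Policy}

The TRM guarantee \citep[Theorem~4.2]{li} assumes that the threshold holds at every
reachable context, in which case nothing is masked. The variant in their Appendix~G drops
this assumption for a sample-ratio mask, but its error term is exponential in $T$. Neither
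cost is needed.

Let $M(x,y)\in\{0,1\}$ be any mask, with rejection rate $r=\E[1-M]$. For a baseline
$\beta=\beta(x)\in[0,1]$, put
\[
L_M=\E\Big[M(R-\beta)\sum_t(\rho_t-1)\Big].
\]
Let $G$ be the set of contexts that occur along some accepted response. The \emph{stopped
policy} $\tilde\pi$ equals $\pi$ on $G$ and $\mu$ elsewhere. It is used only in the
analysis. A tilde marks quantities of the pair $(\mu,\tilde\pi)$, and we set
$B_M=\E(\tilde N_T)_+$.

\subsection{The Guarantee}

\begin{theorem}[Masked Guarantee]\label{thm:mask}
For every policy pair and every mask,
\[
J(\pi)-J(\mu)\ge L_M-B_M-V,\qquad B_M\le\tilde B^\sharp .
\]
If $\beta=0$, the term $V$ can be replaced by $\min(r,V)$. Furthermore:
\begin{enumerate}
\item If accepted responses satisfy $\max_t\kl_t\le\delta$, or merely
$\frac1T\sum_t\kl_t\le\delta$, then $B_M\le\min\{K,\ T\delta,\ V\omega(T\delta)\}$.
\item If they satisfy $\max_t\tv_t\le\epsilon$, then
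$B_M\le T\epsilon(1-(1-\epsilon)^{T-1})$.
\end{enumerate}
Here $\delta\in(0,\infty)$ and $\epsilon\in(0,1]$ are masking thresholds, which need not
hold globally.
\end{theorem}

\begin{proof}
Since $\E[Z_T\mid x]=1$, we have $J(\pi)-J(\mu)=\E[(R-\beta)(Z_T-1)]$. On accepted
responses $\pi$ and $\tilde\pi$ have the same ratios, so
\begin{equation}\label{eq:split}
J(\pi)-J(\mu)=L_M+\E[M(R-\beta)\tilde N_T]+\E[(1-M)(R-\beta)(Z_T-1)].
\end{equation}
Because $\E[\tilde N_T\mid x]=0$, the middle term is $\E[R'\tilde N_T]$ for the reward
$R'=\beta+M(R-\beta)\in[0,1]$. By Lemma~\ref{lem:reward} it is at least $-B_M$, and
\eqref{eq:main} gives $B_M\le\tilde B^\sharp$. The last term is at least
\[
-\E\big[(1-M)\big((1-\beta)(1-Z_T)_++\beta(Z_T-1)_+\big)\big].
\]
The two positive parts have equal means given $x$, so this is at least $-V$. For $\beta=0$
it is also at least $-r$.

The set $G$ is closed under taking prefixes. Hence $\tau=\#\{t:c_t\in G\}$ is a stopping
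time, and $\tilde Z_T=Z_\tau$. Optional stopping gives $\tilde V\le V$. Also
$\sum_t\widetilde{\kl}_t=\sum_{t\le\tau}\kl_t$, so $\tilde K\le K$. In case~(1) this sum
is at most $T\delta$, since it is empty or $c_\tau$ extends to an accepted response. Now
apply Lemma~\ref{lem:elem} and Theorem~\ref{thm:kl} to $\tilde\pi$. In case~(2),
$\tilde\pi$ meets the TV threshold everywhere, and Corollary~\ref{cor:tv} applies.
\end{proof}

\begin{remark}[Sample-ratio masks]
Suppose $\beta=0$ and accepted responses satisfy $\max_t|\log\rho_t|\le\lambda$. On those
responses, \eqref{eq:log} gives $\tilde N_T\ge-T(e^\lambda-1-\lambda)$. By
\eqref{eq:split}, the guarantee then holds with $T(e^\lambda-1-\lambda)$ in place of
$B_M$. This is linear in $T$.
\end{remark}

\section{Conclusion}

We have computed the worst-case surrogate error exactly under TV budgets, and up to an
absolute constant under any joint choice of five scalar KL and TV budgets. The upper
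bounds carry over to masked objectives. Two questions remain open: the best constants when
$T\min(\epsilon,\delta)$ is bounded, and the optimal bound when a KL budget is combined
with the whole profile $(\Dbar_t)$ instead of its sum. Our statements concern population
quantities, and we make no empirical claims.

\appendix

\section{Proofs of Foundational Lemmas}\label{app:lemmas}

\subsection{Worst-Case Reward (Lemma~\ref{lem:reward})}

The two forms in \eqref{eq:N} agree because $Z_s-Z_{s-1}=Z_{s-1}(\rho_s-1)$. Importance
weighting gives $J(\pi)=\E[RZ_T]$, so $\Err=\E[RN_T]$. Since $\E N_T=0$, the positive and
negative parts of $N_T$ have the same mean. The extremes over $R\in[0,1]$ are attained at
$R=\I[N_T>0]$ and $R=\I[N_T<0]$. \qed

\subsection{Prefix Increments (Lemma~\ref{lem:inc})}

Jensen's inequality gives $V_t\ge V_{t-1}$. For the upper bound,
\[
1-V_t=\E\min(Z_t,1)\ge\E[\min(Z_{t-1},1)\min(\rho_t,1)]
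=1-V_{t-1}-\E[\min(Z_{t-1},1)\,\tv_t].
\]
Thus $\Delta_t\le\Dbar_t$, and summing gives $V\le D$. \qed

\subsection{Elementary Bounds (Lemma~\ref{lem:elem})}

Identity \eqref{eq:log} follows from $\log Z_t=\sum_{s\le t}\log\rho_s$. If $K<\infty$,
then $Z_T>0$ almost surely, $(N_T)_+\le f(Z_T)$, and $\E f(Z_T)=\E[-\log Z_T]=K$.

For the second bound, telescope from the right as in \citet{li} and \citet{qi}:
\[
N_T=\sum_t(\rho_t-1)\Big(\prod_{s>t}\rho_s-1\Big).
\]
Given $\mathcal F_t$, the mean absolute value of the second factor is twice the TV
distance between the two laws of the continuation. This distance is at most $w_t$, by
Lemma~\ref{lem:inc} and Pinsker's inequality applied to the continuation. Since
$\E|\rho_t-1|=2\Dbar_t$, we get $\E(N_T)_+=\frac12\E|N_T|\le2\sum_t\Dbar_tw_t$. \qed

\section{Proof of the Exact TV Bound (Theorem~\ref{thm:tv})}

Lemma~\ref{lem:inc} and $\E\min(Z_{t-1},1)=1-V_{t-1}$ show that $\Delta\in\mathcal U$.
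Split $N_t=\Nup_t+\Ndn_t$, where
\[
\Nup_t=\sum_{s\le t}(Z_{s-1}-1)_+(\rho_s-1),\qquad
\Ndn_t=\sum_{s\le t}(1-Z_{s-1})_+(1-\rho_s).
\]
Since $\epsilon_tQ_t=Q_t-Q_{t-1}$ and $Q_T=1$, every $u\in\mathbb R^T$ satisfies
\begin{equation}\label{eq:abel}
\sum_t\epsilon_tQ_tU_{t-1}=\sum_tu_t(1-Q_t).
\end{equation}

\subsection{Step 1: Prefixes with $Z>1$}

Let $g(z)=f(\max(z,1))$ for $z\ge0$. This function is convex and differentiable, with
$zg'(z)=(z-1)_+$ and $g(z)\le(z-1)_+$. Therefore
\[
\Nup_t-\Nup_{t-1}=g'(Z_{t-1})(Z_t-Z_{t-1})\le g(Z_t)-g(Z_{t-1}).
\]
Summing gives $\Nup_t\le(Z_t-1)_+$ on every path.

Put $a=(\Nup_{t-1})_+$ and $h=(Z_{t-1}-1)_+$, so that $0\le a\le h$. Then
$\Nup_t\le a+h(\rho_t-1)=a\rho_t+(h-a)(\rho_t-1)$, and so
\[
\E[(\Nup_t)_+\mid c_t]\le\E[a\rho_t+(h-a)(\rho_t-1)_+\mid c_t]\le a+(h-a)\epsilon_t .
\]
Hence $\E(\Nup_t)_+\le(1-\epsilon_t)\E(\Nup_{t-1})_++\epsilon_tV_{t-1}$. Iterating and
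using \eqref{eq:abel},
\[
\E(\Nup_T)_+\le\sum_t\epsilon_tQ_tV_{t-1}=\sum_t\Delta_t(1-Q_t).
\]

\subsection{Step 2: Prefixes with $Z<1$}

Taking positive parts term by term gives
$\E(\Ndn_T)_+\le\sum_t\E[(1-Z_{t-1})_+\,\tv_t]$. The $t$-th term is at most
$\epsilon_tV_{t-1}$. It also equals $\Dbar_t-\E[\min(Z_{t-1},1)\,\tv_t]$, which is at most
$d_t-\Delta_t$ by Lemma~\ref{lem:inc}. Adding Step~1 proves $\E(N_T)_+\le\Psi(\Delta)$.

\subsection{Step 3: An Extremal Pair}

On the vocabulary $(-,0,+)$, call $\mu=(a,1-a,0)$, $\pi=(0,1-a,a)$ the \emph{erasure pair}
of rate $a$. Its TV distance is $a$. The same pair is extremal in the composition theorem
of \citet{kairouz}, when only the additive privacy parameter is nonzero.

Erasure pairs violate absolute continuity, which we restore in Step~4. Until then we
compute the error from
\begin{equation}\label{eq:hybrid}
\Err=J(\pi)-J(\mu)-\sum_t\big(J_t-J(\mu)\big),
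\end{equation}
where $J_t$ is the mean reward when token $t$ is drawn from $\pi$ and all others from
$\mu$. Under absolute continuity $J_t=\E[R\rho_t]$, so this agrees with the definition.

Fix $u\in\mathcal U$. At position $t$ use the erasure pair of rate
\begin{itemize}
\item $u_t/(1-U_{t-1})$ if all earlier tokens are $0$;
\item $\epsilon_t$ if the first nonzero token was $+$;
\item $a_t=\min\{\epsilon_t,(d_t-u_t)/U_{t-1}\}$ if the first nonzero token was $-$.
\end{itemize}
A rate whose denominator vanishes is set to $0$. All rates lie in $[0,\epsilon_t]$. Under
either policy, the first nonzero token appears at position $t$ with probability $u_t$. It
is $-$ under $\mu$ and $+$ under $\pi$. Hence $V=U_T\le v$ and
$\Dbar_t=u_t+U_{t-1}a_t\le d_t$.

Set $R=1$ in two cases: the first nonzero token is $+$ and another $+$ follows, or it is
$-$ and no $+$ follows. Otherwise set $R=0$. Then
\[
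J(\pi)=\sum_tu_t(1-Q_t),\qquad J(\mu)=U_T .
\]
In the sampling scheme of $J_t$ only position $t$ can produce $+$, so only the second case
occurs. Conditioning on the position of the first nonzero token gives
\[
J_t=U_{t-1}(1-a_t)+\sum_{s>t}u_s=U_T-u_t-U_{t-1}a_t .
\]
Substituting into \eqref{eq:hybrid}, $\Err=\sum_t[u_t(1-Q_t)+U_{t-1}a_t]=\Psi(u)$.

\subsection{Step 4: Restoring Full Support}

Fix $\lambda\in(0,1)$. The vector $\lambda u$ is feasible for the budgets
$(\epsilon_t,\lambda d_t,\lambda v)$. Step~3 with these budgets gives a pair with error
$\lambda\Psi(u)$, for which $\Dbar_t<d_t$ and $V<v$. Mix both policies, at every context,
with the uniform distribution with weight $\gamma>0$. This multiplies each token TV by
$1-\gamma$. The quantities $\Dbar_t$, $V$ and \eqref{eq:hybrid} are continuous in
$\gamma$, so \eqref{eq:budgets} holds for small $\gamma$. Let $\gamma\to0$ and then
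$\lambda\to1$. \qed

\subsection{Closed Forms (Corollary~\ref{cor:tv})}

Taking $d_t=\epsilon_t$ makes the constraint on $\Dbar_t$ vacuous. For $u\in\mathcal U$ we
then have $d_t-u_t\ge\epsilon_tU_{t-1}$, so \eqref{eq:abel} gives
$\Psi(u)=\sum_t\epsilon_t(1+Q_t)U_{t-1}$. Let $P_t=\prod_{s<t}(1-\epsilon_s)$. Feasibility
implies $1-U_t\ge(1-\epsilon_t)(1-U_{t-1})$, hence $U_{t-1}\le\min\{v,1-P_t\}$. Choosing
each $u_t$ in turn as large as possible attains all these bounds at once. This proves
\eqref{eq:closed-v}.

For $v=1$, expand $(1+Q_t)(1-P_t)$. The sums $\sum_t\epsilon_tQ_t$ and
$\sum_t\epsilon_tP_t$ both telescope to $1-\prod_s(1-\epsilon_s)$ and cancel. What remains
is $\sum_t\epsilon_t(1-P_tQ_t)$, which is \eqref{eq:closed}. \qed

\section{Proof of the Square-Root Mixed Bound (Theorem~\ref{thm:kl})}

We stop once $Z_t$ is far enough from $1$ to pay for the remaining KL budget. Up to that
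time we use a pathwise inequality, a method familiar from the trajectorial proofs of
Doob's inequalities \citep{acciaio}.

\subsection{Step 1: The Stopping Time}

Since $K\le b_0<\infty$, all $Z_t$ are positive almost surely. Define
\[
\xi_t=1-1/Z_t,\qquad \varphi(\xi)=f(1-\xi)=-\xi-\log(1-\xi)\quad(\xi<1),
\]
and let $\tau=\min\{t\ge1:\varphi(\xi_t)\ge b_t\}$. Then $\tau\le T$ because $b_T=0$. Also
$\varphi(\xi_{\tau-1})\le b_{\tau-1}$, by minimality of $\tau$ or because $\xi_0=0$. We
will use the implication
\begin{equation}\label{eq:level}
\varphi(\xi)\le b\quad\Longrightarrow\quad-(b+\sqrt{2b})\le\xi\le\sqrt{2b}.
\end{equation}
For $\xi\ge0$ it follows from $\varphi(\xi)\ge\xi^2/2$. On $\xi\le0$ the function
$\varphi$ is strictly decreasing, and $\varphi(-b-\sqrt{2b})\ge b$ because
$1+\sqrt{2b}+b\le e^{\sqrt{2b}}$.

\subsection{Step 2: A Pathwise Bound up to $\tau$}

Fix a path and let $H(\xi)=\xi(Z_\tau-1)-\varphi(\xi)$. This function is concave, vanishes
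at $0$, and is maximized at $\xi_\tau$. Direct substitution gives
$f(Z_t)=\xi_t(Z_t-1)-\varphi(\xi_t)$. With \eqref{eq:N} and \eqref{eq:log}, this yields
\[
N_\tau=N_{\tau-1}+\xi_{\tau-1}(Z_\tau-Z_{\tau-1})
\le f(Z_{\tau-1})+\xi_{\tau-1}(Z_\tau-Z_{\tau-1})=H(\xi_{\tau-1}).
\]
So $(N_\tau)_+\le H(\xi)$ for some $\xi\in\{0,\xi_{\tau-1}\}$, and this $\xi$ has
$\varphi(\xi)\le b_{\tau-1}$.

We claim that some $\xi'$ satisfies
\[
H(\xi)\le H(\xi'),\qquad b_\tau\le\varphi(\xi')\le b_{\tau-1}.
\]
If $\varphi(\xi)\ge b_\tau$, take $\xi'=\xi$. Otherwise
$\varphi(\xi)<b_\tau\le\varphi(\xi_\tau)$, so there is a point $\xi'$ between $\xi$ and
$\xi_\tau$ with $\varphi(\xi')=b_\tau$. Moving toward the maximizer does not decrease the
concave function $H$, which proves the claim.

It follows that $(N_\tau)_++b_\tau\le\xi'(Z_\tau-1)$. Writing $s_t=\sqrt{2b_{t-1}}$ and
using \eqref{eq:level},
\begin{equation}\label{eq:path}
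(N_\tau)_++b_\tau\le s_\tau(Z_\tau-1)_++(s_\tau+b_{\tau-1})(1-Z_\tau)_+ .
\end{equation}

\subsection{Step 3: The Continuation After $\tau$}

Let $Z'=\prod_{t>\tau}\rho_t$ and $N'=Z'-1-\sum_{t>\tau}(\rho_t-1)$. Then
\[
N_T=N_\tau+(Z_\tau-1)(Z'-1)+N' .
\]
Given $\mathcal F_\tau$, the continuation has sequence KL at most $b_\tau$.
Lemma~\ref{lem:elem} gives $\E[(N')_+\mid\mathcal F_\tau]\le b_\tau$. By Pinsker's
inequality, $(Z'-1)_+$ and $(1-Z')_+$ each have conditional mean at most
$\sqrt{b_\tau/2}\le s_\tau/2$. Hence
\[
\E[(N_T)_+\mid\mathcal F_\tau]\le(N_\tau)_++\tfrac12s_\tau|Z_\tau-1|+b_\tau .
\]
Combining this with \eqref{eq:path},
\begin{equation}\label{eq:stopped}
\E(N_T)_+\le\E\Big[\tfrac32s_\tau(Z_\tau-1)_+
+\big(\tfrac32s_\tau+b_{\tau-1}\big)(1-Z_\tau)_+\Big].
\end{equation}

\subsection{Step 4: Summation by Parts}

Let $Y_t$ be $(Z_t-1)_+$ or $(1-Z_t)_+$. Each is a nonnegative submartingale with mean
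$V_t$, so $\E[Y_\tau\I[\tau\le t]]\le\E Y_{\min(\tau,t)}\le V_t$. For constants
$\alpha_1\ge\dots\ge\alpha_T\ge\alpha_{T+1}=0$, we obtain
\[
\E[\alpha_\tau Y_\tau]=\sum_t(\alpha_t-\alpha_{t+1})\,\E[Y_\tau\I[\tau\le t]]
\le\sum_t(\alpha_t-\alpha_{t+1})V_t=\sum_t\alpha_t\Delta_t .
\]
Both coefficient sequences in \eqref{eq:stopped} are nonnegative and nonincreasing. Their
sum at time $t$ is $3s_t+b_{t-1}=\omega(b_{t-1})$. This proves the theorem, and
\eqref{eq:kl} is the case $b_t=(T-t)\delta$. \qed

\subsection{Separation (Proposition~\ref{prop:sep})}

Use the vocabulary $(-,0,+)$, and put $a=T^{-3/2}$ and $\eta=T^{-3/4}$. In the first half
of the response, as long as only zeros have appeared, let
\[
\mu=(a,\,1-2a,\,a),\qquad\pi=(a/2,\,1-2a,\,3a/2).
\]
Let $A$ be the event that the first half contains a nonzero token. On $A$, use
$\mu=(\frac12,0,\frac12)$ and $\pi=(\frac{1-\eta}2,0,\frac{1+\eta}2)$ throughout the second
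half. At all other contexts let $\pi=\mu$.

The event $A$ has the same probability $p=\Theta(T^{-1/2})$ under both policies, and
$Z_T=1$ outside $A$. Hence $p/4=V_{T/2}\le V\le p$. The maxima are
$\epsilon=\Theta(T^{-3/4})$ and $\delta=\Theta(T^{-3/2})$, so \eqref{eq:kl} gives
$\BKL=O(T^{-3/4})$.

On the other hand, $T\epsilon V=\Theta(T^{-1/4})$. For $T/2<t\le3T/4$ we have
$\Dbar_t=\Theta(T^{-5/4})$ and $w_t=\Theta(T^{-1/4})$. Thus $B^*=\Omega(T^{-1/2})$ and
$D=\Omega(T^{-1/4})$. Finally, the first half has on average $\Theta(T)$ all-zero
contexts, each with $\psi$-divergence $a(\psi(\frac12)+\psi(\frac32))>0$. They contribute
$\Omega(T^{-1/2})$, and the choice $\psi=-\log$ covers $K$. \qed

\section{Proof of the Optimal Unified Bound (Theorem~\ref{thm:main})}\label{app:main}

\subsection{Step 1: Upper Bounds}

The inequality $|\Err|\le B^\sharp$ collects Lemma~\ref{lem:elem} and
Theorems~\ref{thm:tv} and~\ref{thm:kl}. By \eqref{eq:tv-simple}, $\BTV\le2T\epsilon V$, so
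$B^\sharp\le B^*/2$. By \eqref{eq:tv-simple} and \eqref{eq:kl}, every pair within the
budgets satisfies
\begin{equation}\label{eq:scalar}
B^\sharp\le\min\big\{k,\ d,\ V(T\epsilon+\min(1,T\epsilon)),\ V\omega(T\delta)\big\}
\le\min\{k,\ d,\ 3\sqrt2\,mV\}.
\end{equation}
Since $V\le D\le T\epsilon$ and $V\le\sqrt{T\delta/2}$, we have $V\le\min(v,d,m)$. This
gives the upper bound in part~(1). For part~(2), use the first inequality in
\eqref{eq:scalar}, together with $V\le v$ and $T\zeta+1\le\omega(T\zeta)$ for $T\zeta\ge1$.

\subsection{Step 2: Dilution}

Given a policy pair on one prompt, assign that prompt probability $p$. Give the remaining
probability to a second prompt on which $\pi=\mu$. This preserves the token-level bounds
and multiplies each of $K$, $V$, $D$ and $\E(N_T)_+$ by $p$. By Lemma~\ref{lem:reward},
any diluted pair within the budgets yields a lower bound on $W$.

\subsection{Step 3: Lower Bound for $m\le1$}

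Let $n=\lfloor T/2\rfloor\ge T/3$ and $\eta=m/3$. We have $m\le T\epsilon$ and
$m\le2\sqrt{T\delta}$. The latter follows from the definition of $m$ if $T\delta\le1$, and
from $m\le1$ otherwise.

Split the first $2n$ positions into two blocks of length $n$. While the current block has
produced only zeros, use
\[
\mu=\Big(\frac1{2n},\,1-\frac1n,\,\frac1{2n}\Big),\qquad
\pi=\Big(\frac{1-\eta}{2n},\,1-\frac1n,\,\frac{1+\eta}{2n}\Big)
\]
on $(-,0,+)$. Elsewhere let $\pi=\mu$. Since $\eta\le1/3$,
\[
\tv_t\le\frac\eta{2n}\le\epsilon,\qquad
\kl_t\le\frac{-\log(1-\eta^2)}{2n}\le\frac{9\eta^2}{16n}\le\delta .
\]
Summing over $2n$ positions gives $K\le m^2$ and $V\le D\le m$.

Let $\sigma_i\in\{-1,0,1\}$ be the sign of the first nonzero token of block $i$, or $0$ if
there is none. The two signs are independent and symmetric. Each is nonzero with
probability $1-(1-1/n)^n\ge1-1/e$. Since $N_T=\eta^2\sigma_1\sigma_2$,
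\[
\E(N_T)_+\ge\tfrac12(1-1/e)^2\eta^2\ge m^2/46 .
\]
Dilution with $p=\min\{1,k/m^2,v/m,d/m\}$ meets all budgets and gives
$W\ge\min\{m^2,k,mv,md\}/46\ge\Phi/46$.

\subsection{Step 4: Lower Bounds for Long Horizons}

Fix $0<z\le\min(\epsilon,\delta)$ and put $a=z/(1+z)$. Use two tokens. At every context,
give the first token probability $1-\gamma$ under $\mu$ and $(1-\gamma)(1-a)$ under $\pi$,
where $\gamma\in(0,1)$. All ratios are at least $1-a$, so $\tv_t\le a\le z$ and
$\kl_t\le-\log(1-a)\le z$. In particular $K,D\le Tz$.

The response consisting only of the first token has $\mu$-probability $(1-\gamma)^T$, and
on it
\[
N_T=h:=Ta-1+(1-a)^T=a\sum_{j=0}^{T-1}\big(1-(1-a)^j\big).
\]
Diluting, using $V\le1$, and letting $\gamma\to0$ gives
\begin{equation}\label{eq:leak}
W\ge h\cdot\min\Big\{v,\ \frac k{Tz},\ \frac d{Tz}\Big\}.
\end{equation}
For part~(2), take $z=\zeta$ and use $h\ge Ta-1\ge T\zeta(1-\zeta)-1$.

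It remains to prove the lower bound in part~(1) when $m>1$. In that case $T\delta>1/4$, so
$m\le3T\delta$. Thus $z=m/(3T)$ is admissible, and $z\le\epsilon/3\le1/3$. It follows that
$a\ge m/(4T)$ and $(T-1)a\ge1/8$. By concavity of $j\mapsto1-(1-a)^j$,
\[
h\ge\frac{Ta}2\big(1-(1-a)^{T-1}\big)\ge\frac m8\big(1-e^{-1/8}\big)\ge\frac m{70}.
\]
Since $Tz\le m$, \eqref{eq:leak} gives $W\ge\min\{mv,k,d\}/70\ge\Phi/70$. \qed

\end{document}
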